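# Boosting With Strongly Mixing Observations: One Extra Independent Trajectory Suffices and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies weak and strong learnability when the training data consist of $s$ independent trajectories, each of length $n$, of a stationary $\alpha$-mixing process. The mixing coefficients are bounded by a given sequence tending to zero, and the error is measured under the stationary distribution. We prove that a class that can be learned slightly better than chance from $s$ noise-free trajectories can be learned to any accuracy from $s+1$ trajectories, even with noisy labels. Under geometric mixing the excess error is $O(n^{-1/2}\log^3 n)$. The extra trajectory cannot be dropped. For every $s\ge2$ and $\theta\in(0,1/2)$ there is a class of VC dimension at most $2s+2$ whose limiting minimax errors from $s-1$, $s$ and $s+1$ trajectories are exactly $1/2$, $\theta$ and $0$, provided the bound on the coefficients decays no faster than geometrically. Every countable class of VC dimension $d$ is learnable from $d+1$ trajectories and, under the same proviso, linear growth in $d$ is necessary. The results concern information rather than running time.**

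***Index Terms*— Alpha-mixing, boosting, classification, dependent data, minimax error, VC dimension, weak learnability.**

## I. Introduction

Boosting rests on a theorem of Schapire [2], sharpened by Freund [3]. If the concepts in a class can be predicted slightly better than chance under every distribution, then they can be predicted with any accuracy. Together with the characterization of learnability by the VC dimension, this leaves two possibilities for independent observations. As the sample grows, the minimax error either stays at $1/2$ or tends to $0$.

Lozano, Kulkarni & Schapire [1] asked whether boosting survives when the observations are dependent. They extended the consistency theorem of Lugosi & Vayatis [4] to algebraically $\beta$-mixing sequences. Distant blocks of such a sequence are close in total variation to independent blocks [5], so uniform convergence and learnability carry over from the i.i.d. case [6]. The same reduction gives margin bounds for voting classifiers (see [7] and, recently, [8]). Learning under Dobrushin's condition is treated in [9].

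No such reduction is available under $\alpha$-mixing, or strong mixing, the weakest of the classical mixing conditions. The average of a fixed function converges at a controlled rate. However, a classifier trained on one part of a trajectory cannot in general be validated on a distant part. Existing results beyond $\beta$-mixing use other structure, such as the stability of kernel methods [10] or bracketing entropy [11]. VC classes obey a uniform law for each fixed ergodic process [12], but this gives no sample size that is valid across processes.

In this paper we treat the number of independent trajectories as a resource separate from their length. The distinction arises whenever a few patients, speakers or machines are each observed for a long time. Keeping one observation per trajectory restores independence, but the number of trajectories must then grow with the desired accuracy.

Our main result is that this growth is unnecessary. For every class, weak learnability from $s$ trajectories implies strong learnability from $s+1$. Hence the limiting minimax errors for $s=1,2,\ldots$ either all equal $1/2$ or form a sequence

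$$\tfrac12,\ \ldots,\ \tfrac12,\ \theta,\ 0,\ 0,\ \ldots$$

We show that every $\theta\in(0,1/2)$ occurs at every position $s\ge2$. Thus even a very accurate learner may be impossible to improve without one more trajectory. We also show that the transition occurs if and only if the VC dimension is finite, and we locate its worst-case position within about a factor of two.

We are not aware of earlier work on weak and strong learnability that counts trajectories. The closest results we know are those of Tu et al. [13], who compare the number of trajectories with the dimension in linear least squares, and the hierarchy of $k$-wise statistical queries of Feldman & Ghazi [14]. Our boosting proof uses the minimax view of boosting [15], [16] and the device of running a noise-free learner on all labelings [17]. The lower bound combines Ramanujan graphs [19] with a gluing modeled on replicated secret sharing [18]. The gluing uses groups with retractions, as in [24].

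Section II describes the model. Section III states and discusses the results. The appendix contains the proofs.

## II. Background and Setup

### A. Mixing Sequences

Let $(W_t)_{t\in\mathbb Z}$ be a strictly stationary sequence with marginal distribution $P$.

*Definition 1:* The $\alpha$-mixing coefficient at lag $t\ge1$ is

$$\alpha(t)=\sup\big|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)\big|,$$

where $A\in\sigma(W_j:j\le0)$ and $B\in\sigma(W_j:j\ge t)$.

*Definition 2:* A *rate* is a nonincreasing sequence $a=(a_t)$ tending to zero. A process *has rate $a$* if $\alpha(t)\le a_t$ for all $t$. The rate is *geometric* if $a_t=O(\kappa^t)$ for some $\kappa<1$.

With a rate we associate

$$r(n)=\Big(\frac{1+8(a_1+\cdots+a_n)}{n}\Big)^{1/2},$$

which tends to zero.

### B. Classification With Several Trajectories

Let $W_t=(X_t,Y_t)$ take values in $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a measurable space. The training data consist of $s$ independent copies of $(W_1,\ldots,W_n)$, called trajectories. A rule is a measurable, possibly randomized, map from the training data to a classifier $\hat h$. As in [1], the test pair $(X,Y)$ has distribution $P$ and is independent of the training data. We write $L(h)=P\{h(X)\ne Y\}$, and $L_i(h)$ for the empirical error on trajectory $i$.

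Let $\mathcal H$ be a class of measurable classifiers. The process is *noise-free* if $Y_t=h(X_t)$ for some $h\in\mathcal H$. Rules need not output members of $\mathcal H$.

*Definition 3:* The limiting minimax error from $s$ trajectories is

$$R_s=R_s(\mathcal H,a)=\lim_{n\to\infty}\ \inf_{\hat h}\ \sup\ \mathbb E L(\hat h),$$

where the supremum is over noise-free processes of rate $a$. The class is *weakly learnable* from $s$ trajectories if $R_s<1/2$, and *strongly learnable* if $R_s=0$.

The limit exists by monotonicity, and $1/2\ge R_1\ge R_2\ge\cdots$.

## III. Learnability and Consistency Results

### A. The Boosting Procedure

Suppose that $R_s<1/2$. Then there are $m$, $\gamma>0$ and a rule $\mathcal A$, using $s$ trajectories of length $m$, whose expected error is at most $1/2-\gamma$ on all noise-free processes of rate $a$.

Given $s+1$ trajectories and integers $b,k$ with $bmk\le n$, the procedure is as follows.

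1. Cut an initial segment of each of the first $s$ trajectories into $k$ groups of $m$ consecutive blocks of length $b$. Draw one independent seed for $\mathcal A$ per group index.
2. Select one point from each block and give it a label. For each $j\le k$, run $\mathcal A$ on the points selected from the $j$th groups of the $s$ trajectories. Form the majority vote of the $k$ resulting classifiers.
3. Let $\mathcal L$ be the list of these votes over all selections and labelings. It has at most $\Lambda=(2b)^{smk}$ members.
4. Output the member of $\mathcal L$ with the least error on trajectory $s+1$.

*Lemma 1: For every process of rate $a$ and every $h\in\mathcal H$,*

$$\mathbb E\min_{h'\in\mathcal L}P\{h'(X)\ne h(X)\}\le\epsilon(b,k):=\frac{2r(b)}{\gamma}+p_k,\tag{1}$$

*where*

$$p_k=\min\Big\{\frac{2\sqrt s\,r(k)}{\gamma},\ \min_{1\le t\le k}\big(2te^{-\lfloor k/t\rfloor\gamma^2/2}+sk^2a_t\big)\Big\}.$$

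### B. Main Boosting Result

*Theorem 1 (Boosting with one extra trajectory): Let $\mathcal H$ be any class, $a$ any rate and $s\ge1$. If $R_s(\mathcal H,a)<1/2$, then $R_{s+1}(\mathcal H,a)=0$. More precisely, for suitable $b=b_n$ and $k=k_n$ the procedure above satisfies*

$$\sup\Big(\mathbb EL(\hat h)-\inf_{h\in\mathcal H}L(h)\Big)\le e_n,\qquad e_n\to0,$$

*where the supremum is over all processes of rate $a$, noise-free or not. If $a$ is geometric, one can take $e_n=O(n^{-1/2}\log^3n)$.*

The implied constant depends on $a,s,m$ and $\gamma$. With noisy labels, the order $n^{-1/2}$ is in general unimprovable even for independent observations.

### C. Necessity of the Extra Trajectory

*Theorem 2 (Every intermediate error occurs): Let $s\ge2$ and $\theta\in(0,1/2)$. There is a countable class $\mathcal H$ on a countable set, of VC dimension at most $2s+2$, with the following properties for noise-free learning from $s$ trajectories.*

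*(a) For every $\varepsilon>0$ there is a single rule whose worst-case expected error has upper limit at most $\theta+\varepsilon$ as $n\to\infty$, for every rate $a$.*

*(b) For every $n$, every $\kappa\in(0,1)$ and every rule, the supremum of the expected error over $h\in\mathcal H$ and over stationary reversible finite Markov chains with $\alpha(t)\le\kappa^t$ is at least $\theta$.*

*Consequently, if $a_t\ge\kappa^t$ for some $\kappa>0$ and all $t$, then*

$$R_1=\cdots=R_{s-1}=\tfrac12,\qquad R_s=\theta,\qquad R_{s+1}=0.$$

### D. The Number of Trajectories and the VC Dimension

Let $\Pi(j)$ be the largest number of labelings that $\mathcal H$ induces on $j$ points.

*Theorem 3 (Uniform convergence on the best trajectory): Let $\mathcal H$ be countable, with $\Pi(j)\le Aj^w$ for all $j\ge1$, and let $s>w$. Then, uniformly over processes of any given rate $a$,*

$$\Delta_n:=\mathbb E\sup_{h\in\mathcal H}\ \min_{i\le s}|L_i(h)-L(h)|\to0.$$

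*If $a$ is geometric, then $\Delta_n=O(n^{-1/2}\log n)$. A minimizer $\hat h$ of $\max_{i\le s}L_i(h)$ over $\mathcal H$ satisfies*

$$\mathbb EL(\hat h)\le\inf_{h\in\mathcal H}L(h)+\Delta_n+s\,r(n).$$

This rule is worst-group risk minimization [22], with trajectories as groups. By Sauer's lemma, $w$ can be taken to be the VC dimension.

*Corollary 1: Fix a rate $a$. A countable class is strongly learnable from some finite number of trajectories if and only if its VC dimension $d$ is finite, and then $d+1$ trajectories suffice. If $a_t\ge\kappa^t$ for some $\kappa>0$ and all $t$, then for each $d\ge6$ some class of VC dimension at most $d$ needs at least $\lfloor d/2\rfloor$ trajectories.*

Indeed, classes of infinite VC dimension are not learnable from i.i.d. data, and the last claim is Theorem 2 with $s=\lfloor d/2\rfloor-1$.

### E. Consistency of Regularized Boosting

The number of trajectories is governed by the base class, however rich the class of votes may be. As in [1], let $\mathcal F$ be the convex hull of $\mathcal H$. Let $\phi$ be positive, differentiable, strictly increasing and strictly convex, with $\phi(0)=1$ and $\phi(-\infty)=0$. Put $C^\lambda(f)=\mathbb E\phi(-\lambda Yf(X))$, and let $C^*$ be the infimum of $C^1$ over measurable functions.

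Replace the last step of the procedure by the following. Let $\hat f$ minimize the empirical version of $C^\lambda$ on trajectory $s+1$, over all averages of $J$ members of $\mathcal L$, with repetitions allowed.

*Theorem 4: Suppose that $R_s(\mathcal H,a)<1/2$. For suitable $b_n,k_n,J_n$ there is a sequence $e'_n\to0$ such that, for all $\lambda>0$ and all processes of rate $a$,*

$$\mathbb EC^\lambda(\hat f)\le\inf_{f\in\mathcal F}C^\lambda(f)+\lambda\phi'(\lambda)e'_n.$$

*If $a$ is geometric, one can take $e'_n=O(n^{-1/6}\log n)$. If $\lambda_n\to\infty$ and $\lambda_n\phi'(\lambda_n)e'_n\to0$, then $\operatorname{sign}\hat f$ is Bayes-risk consistent for every process of rate $a$ such that $\lim_{\lambda\to\infty}\inf_{f\in\mathcal F}C^\lambda(f)=C^*$.*

### F. Discussion

The two stages of the procedure explain the role of the extra trajectory. By Lemma 1, the first $s$ trajectories already produce an accurate vote. What may be lacking is a way to recognize it, since errors measured on those trajectories need not reflect errors under $P$. Theorem 2 shows that no other method avoids this difficulty.

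Under a uniform $\beta$-mixing rate, one trajectory suffices for every VC class [6], so these phenomena do not appear in the setting of [1]. Each chain in Theorem 2 is $\beta$-mixing, but the family has no common $\beta$-mixing rate, although its spectral gaps are arbitrarily close to one.

The results have several limitations. The procedure enumerates a list and is not claimed to be efficient. The classes in Theorem 2 are built for the purpose. The learner in that theorem compares trajectories with one another, so the theorem does not treat an intermediate value at $s=1$. Finally, Corollary 1 leaves a gap of about a factor of two.

## IV. Conclusion

Under strong mixing, independent replication and trajectory length play different roles. Once there are enough trajectories to beat chance, one more trajectory allows any accuracy to be reached by observing for longer, at nearly the i.i.d. rate when mixing is geometric. Without it, for any $s\ge2$, the error can stop at any level between $0$ and $1/2$. It would be of interest to find an efficient version of the procedure and the exact constant in Corollary 1.

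## Appendix

### A. Preparation to the Proofs: Averages of Fixed Functions

We use two standard facts about $\alpha$-mixing (see [20]). First, variables bounded by $1$ and separated by lag $t$ have covariance at most $4\alpha(t)$ in absolute value. Second, the coefficient of a tuple of independent processes is at most the sum of their coefficients. In particular, adjoining an independent i.i.d. sequence preserves the rate.

Let $\mu$ be the empirical measure of one trajectory, and let $\mu_1,\ldots,\mu_s$ be those of independent trajectories. Let $D(n,N)$ be the supremum of $\mathbb E\max_{j\le N}|\mu(B_j)-P(B_j)|$ over processes of rate $a$ and fixed sets $B_1,\ldots,B_N$.

*Lemma 2: For processes of rate $a$ the following hold.*

*(i) If $|f|\le1$, then $\mathbb E|\mu f-Pf|\le r(n)$.*

*(ii) For a fixed set $B$, $u>0$ and $1\le t\le n$,*

$$\mathbb P\{|\mu(B)-P(B)|\ge u\}\le2te^{-2\lfloor n/t\rfloor u^2}+n^2a_t.$$

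*(iii) $D(n,N)\le Nr(n)$. If $a$ is geometric, then $D(n,N)\le Kn^{-1/2}\log(2Nn)$, with $K$ depending only on $a$.*

*(iv) For a fixed set $G$ of $s$-tuples, $\mathbb E|\mu_1\otimes\cdots\otimes\mu_s(G)-P^s(G)|\le s\,r(n)$.*

*Proof:* The covariance bound gives $\operatorname{Var}(\mu f)\le r(n)^2$, hence (i).

For (ii), split the times into $t$ progressions of step $t$. In one progression, let $S_i$ count the visits to $B$ among the first $i$ terms. Each of the $2(i+1)$ joint probabilities of $S_i$ and the next indicator is within $a_t$ of its value under independence. So the law of $S_{i+1}$ is within $(i+1)a_t$, in total variation, of the law of $S_i$ plus an independent Bernoulli variable. By induction, the count over a progression of length $j$ is within $j^2a_t$ of a binomial. Apply Hoeffding's inequality and sum over the progressions.

The first part of (iii) follows from (i). For the second, apply (ii) and the union bound with $t=\lceil K_1\log(2Nn)\rceil$ and $u=K_2n^{-1/2}\log(2Nn)$. For large enough $K_1$ and then $K_2$, the failure probability is at most $1/n$. If $t>n$, the claimed bound is trivial.

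For (iv), replace $\mu_i$ by $P$ one factor at a time, and apply (i) conditionally on the other trajectories. ∎

### B. Proof of Lemma 1

Fix the process and $h$. Here $P$ also denotes the law of $X_1$. Put $\varepsilon=2r(b)/\gamma$. We may assume $\varepsilon<1$. Let

$$\mathcal D=\{w:\ 0\le w\le1,\ Pw=\varepsilon\}.$$

*Step 1: Filtering a Trajectory.* Let $w\in\mathcal D$. In each block of length $b$, use independent randomness to select one point with probability proportional to $w$. If all weights in the block vanish, select uniformly. Label the selected point by $h$.

The selected points form a stationary noise-free process. Its coefficient at lag $t$ is at most $a_{(t-1)b+1}\le a_t$, so the guarantee of $\mathcal A$ applies to it.

Let $Q_w$ be its marginal. Let $f_w(x)\in[-1,1]$ be the expected prediction at $x$ of $\mathcal A$ trained on $s$ independent copies of length $m$. This function is deterministic, and $Q_w(hf_w)\ge2\gamma$.

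For $|u|\le1$, let $\bar w$ be the block average of $w$, and let $\bar u$ be the mean of $u$ at the selected point given the block. Then $Q_wu=\mathbb E\bar u$ and $P(wu)=\mathbb E\bar w\bar u$. Hence

$$|Q_wu-P(wu)/\varepsilon|\le\mathbb E|1-\bar w/\varepsilon|\le r(b)/\varepsilon=\gamma/2.$$

It follows that $P(whf_w)>\gamma\varepsilon$.

*Step 2: A Deterministic Vote With Large Margin.* The set $\mathcal D$ is convex and weakly compact in $L^2(P)$. By Step 1 it is covered by the weakly open sets $\{w':P(w'hf_w)>\gamma\varepsilon\}$, $w\in\mathcal D$. Take a finite subcover, indexed by $w_1,\ldots,w_M$. The minimax theorem gives a probability vector $(q_j)$ such that $\bar f=\sum_jq_jf_{w_j}$ satisfies

$$P(wh\bar f)\ge\gamma\varepsilon\quad\text{for all }w\in\mathcal D.$$

The set $B=\{h\bar f<\gamma\}$ therefore has $P(B)<\varepsilon$. Otherwise $w=\varepsilon\mathbf I_B/P(B)$ would violate this inequality.

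*Step 3: Realizing the Vote.* For each of the $k$ group indices, draw $j$ independently from $(q_j)$. Filter that group with $w_j$ in all $s$ trajectories, label by $h$, and run $\mathcal A$. The resulting majority vote belongs to $\mathcal L$.

For fixed $x\notin B$, the indicators that the $k$ classifiers are correct at $x$ form a stationary sequence of rate $(sa_t)$ and mean at least $(1+\gamma)/2$. The majority can be wrong only if their average deviates from its mean by at least $\gamma/2$. By Lemma 2(i) and (ii), this has probability at most $p_k$. Integrating over $x$ gives (1). ∎

### C. Proofs of Theorems 1 and 4

The list is independent of trajectory $s+1$. Thus, for every $h\in\mathcal H$,

$$\mathbb EL(\hat h)\le L(h)+\epsilon(b,k)+2D(n,\Lambda).$$

For a general rate, let $b$ and $k$ tend to infinity so slowly that $bmk\le n$ and $\Lambda r(n)\to0$.

For a geometric rate, take $t=\lceil K_1\log n\rceil$, $k=t\lceil K_2\log n\rceil$ and $b=\lfloor n/(mk)\rfloor$, with large constants $K_1,K_2$. Then $p_k=O(1/n)$, $r(b)=O(n^{-1/2}\log n)$ and $\log\Lambda=O(\log^3n)$. Lemma 2(iii) proves Theorem 1.

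For Theorem 4, fix $f\in\mathcal F$. Sampling $J$ classifiers independently from its weights shows that $f$ is within $J^{-1/2}$ in $L^1(P)$ of an average of $J$ members of $\mathcal H$. Replacing each by its nearest member of $\mathcal L$ adds at most $2\epsilon(b,k)$ in expectation. The loss is $\lambda\phi'(\lambda)$-Lipschitz on $[-1,1]$.

The loss of an average of $J$ classifiers is a constant plus a nonnegative combination of $J$ indicators, with total weight at most $2\lambda\phi'(\lambda)$. The claimed inequality therefore holds with

$$e'_n=J^{-1/2}+2\epsilon(b,k)+4D(n,J\Lambda^J).$$

This tends to zero if $b,k,J$ grow slowly enough. For a geometric rate, use the above $b,k$ and $J=\lceil n^{1/3}/\log^2n\rceil$.

Under the last assumptions of the theorem, $\mathbb EC^{\lambda_n}(\hat f)\to C^*$. Since $\phi$ is convex and $\phi'(0)>0$, the loss is classification-calibrated, so convergence of the cost to $C^*$ implies Bayes-risk consistency [23]. ∎

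### D. Proof of Theorem 2

Put $\rho=\theta/(1-\theta)$. For $k\ge1$ choose $U_k\subset\mathbb Z_{s^k}$ with $|U_k|=\lceil\rho s^k\rceil$, so that reduction modulo $s^k$ maps $U_{k+1}$ into $U_k$. This is possible because $\lceil\rho s^{k+1}\rceil\le s\lceil\rho s^k\rceil$.

We build one finite class for each integer $\ell>s$, on disjoint domains. Each classifier equals $-1$ on all the other domains, and $\mathcal H$ is the union of these classes.

*Step 1: Graphs and Figures.* By [19], for every prime $p\equiv1\pmod4$ there are connected nonbipartite $(p+1)$-regular graphs of arbitrarily large girth whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt p$. So we can fix a finite regular graph on a vertex set $V$ such that:

- the degree is at least $\ell^2$ and the girth exceeds $6\ell+1$;
- the nontrivial eigenvalues of the simple random walk have modulus at most $1/\ell$;
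- every ball of radius $3\ell$ has at most $|V|/\ell$ vertices.

A *path* means the vertex set of a nonbacktracking walk with at most $\ell$ edges, possibly a single vertex. A *figure* $F=(\pi_1,\ldots,\pi_s;x)$ consists of $s$ paths and a vertex $x$, its *mark*, with these $s+1$ parts at mutual distance greater than $\ell$. We also write $F$ for the union of its parts.

Two vertices of a figure lie in the same part exactly when their distance is at most $\ell$. In that case, by the girth condition, the part contains the unique shortest path between them.

*Step 2: The Class.* Let $q=s^\ell$. The set $\Sigma$ of *states* consists of the positive states $\mathbb Z_q$ and a negative copy $U^-$ of $U_\ell$. Define the following involutions of $\Sigma$:

- $\iota_0$ exchanges each element of $U_\ell$ with its copy and fixes the other states;
- $\iota_1$ maps $c\in\mathbb Z_q$ to $1-c$ and fixes the negative states;
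- $\iota_2,\ldots,\iota_s$ map $c\in\mathbb Z_q$ to $-c$ and fix the negative states.

A figure *acts at* a vertex $v$ by $\iota_0$ if $v$ is its mark, by $\iota_i$ if $v\in\pi_i$, and trivially otherwise. Permutations are composed from left to right.

Let $\Phi$ be the set of all maps from figures to $\operatorname{Sym}(\Sigma)$. Let $\Gamma$ be the subgroup of the finite group $\operatorname{Sym}(\Sigma)^\Phi$ generated by the elements $\tau_F=(f(F))_{f\in\Phi}$. Coordinate projection shows that any assignment of permutations to the generators extends to a homomorphism. In particular, $\Gamma$ acts on the states at each vertex.

For a set $S$ of figures, let $\Gamma_S$ be generated by $\{\tau_F:F\in S\}$. Let $f_S$ equal $f$ on $S$ and the identity elsewhere. The homomorphism $\operatorname{pr}_S(g)=(g_{f_S})_{f\in\Phi}$ fixes $\tau_F$ for $F\in S$ and kills the other generators. Hence $\Gamma_S\cap\Gamma_{S'}=\Gamma_{S\cap S'}$. Every $\zeta\in\Gamma$ thus has a smallest set $S$ with $\zeta\in\Gamma_S$, denoted $\operatorname{supp}\zeta$. Write $\Gamma_v$ for $\Gamma_{\{F:v\in F\}}$.

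The points of the domain are the pairs $(v,g\Gamma_v)$. We call $g\in\Gamma$ a *world*, and say that it *contains* the points $z_g(v)=(v,g\Gamma_v)$, $v\in V$. Then

$$z_{g\zeta}(v)=z_g(v)\iff\text{every figure in }\operatorname{supp}\zeta\text{ contains }v.\tag{2}$$

Choose an initial state at each vertex $v$, and let $c_g(v)$ be its image under the action of $g$ at $v$. By averaging over uniform initial states, we can choose them so that the fraction of pairs $(g,v)$ with $c_g(v)\in U_\ell\cup U^-$ is at least

$$\frac{2|U_\ell|}{q+|U_\ell|}\ge\frac{2\rho}{1+\rho}=2\theta.\tag{3}$$

The classifier $h_g$ equals $+1$ exactly at the points $z_g(v)$ for which $c_g(v)$ is positive.

*Step 3: The VC Dimension.* The class has the following property.

(P) Let $v$ lie between $u$ and $u'$ on a path. If $h_g(z_g(v))=1$, then every member of $\mathcal H$ that is positive at $z_g(u)$ and $z_g(u')$ is positive at $z_g(v)$.

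To see this, assume $v\ne u,u'$ and write that member as $h_{g\zeta}$. By (2), each figure in $\operatorname{supp}\zeta$ contains $u$ and $u'$, so it contains $v$ on one of its paths. Thus $z_{g\zeta}(v)=z_g(v)$. Since $\iota_1,\ldots,\iota_s$ preserve signs, the label is unchanged.

Suppose that $2s+3$ points are shattered. They are all positive for some $h_g$, so they can be identified with vertices. Another classifier is positive on exactly $2s+2$ of them. By (2), these lie in one figure, so three lie on one path. Property (P) forbids the labeling $(+,-,+)$ of these three points. Hence the VC dimension is at most $2s+2$.

*Step 4: Proof of (b).* Take $\ell\ge\max(n,1/\kappa)$. In world $g$, let the target be $h_g$ and let $X_t=z_g(V_t)$, where $(V_t)$ is the stationary simple random walk. This chain is reversible and satisfies $\alpha(t)\le\ell^{-t}\le\kappa^t$.

Draw the $s$ walks and a uniform test vertex $x$. Some walk backtracks with probability at most $s/\ell$. Among $x$ and the $s$ starting vertices, two are within distance $3\ell$ with probability at most $(s+1)^2/\ell$. Outside these events, the walks and $x$ form a figure $F$.

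The worlds $g$ and $g\tau_F$ then produce the same labeled training data and the same test point. If $c_g(x)\in U_\ell\cup U^-$, they give the test point opposite labels. Moreover, $g\mapsto g\tau_F$ permutes the worlds satisfying this condition. Averaging over uniform $g$ and using (3), every rule has expected error at least $\theta-O(s^2/\ell)$. Letting $\ell\to\infty$ proves (b).

*Step 5: The Rule for (a).* Fix $\varepsilon>0$. Choose $k$ such that $q_0=s^k\ge1/\varepsilon$, and put $\delta=\varepsilon/q_0^2$. Call a world *admissible* if it belongs to a piece with $\ell\ge k$ and satisfies two conditions:

- its classifier is positive on all positive training examples;
- for each $c\in\mathbb Z_{q_0}$, the fraction of observations that are positive and whose state in this world is $c$ modulo $q_0$ differs by at most $\delta$ between any two trajectories.

The rule takes the first applicable branch.

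1. If at least a fraction $1-\theta$ of trajectory 1 is positive, output the constant $+1$.
2. Let $h_0$ be positive at $z$ exactly when every member of $\mathcal H$ that is positive on the positive examples of trajectory 1 is positive at $z$. If $L_2(h_0)\le\varepsilon$, output $h_0$.
3. Predict $+1$ at $z$ exactly when some admissible world contains $z$ and all admissible worlds containing $z$ label it $+1$.

Fix a rate, and for each $n$ take an arbitrary target $h_g$ and process. We show that the error is at most $\theta+3\varepsilon$ with probability tending to one. Since the sequence is arbitrary, this proves (a).

Let $\nu(v)$ be the probability of observing $z_g(v)$ with a positive label. Let $\nu_i$ be its empirical version on trajectory $i$, and let $T$ be the set of vertices of all positive training examples. Put

$$p=\nu(V),\qquad\chi_n=\min_F\nu(V\setminus F).$$

It is enough to work along subsequences on which $\chi_n\to\chi$ and $\ell$ is either constant or tends to infinity.

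By Lemma 2(i), with probability tending to one, branch 1 is taken only if its error is at most $\theta+\varepsilon$. Likewise, since trajectories 1 and 2 are independent, branch 2 is taken only if its error is at most $2\varepsilon$. It remains to analyze branch 3, in which $p\le1-\theta+o(1)$ with probability tending to one.

*Step 6: The Concentrated Case.* The classifier $h_0$ has no false positives. If $\ell$ is constant, then $V$ is a fixed finite set and $L(h_0)\to0$ in probability.

Suppose that $\chi=0$. Take a figure attaining $\chi_n$, and fix $\eta>0$. In each part of mass at least $\eta$, take the shortest initial segment and the shortest final segment of mass at least $\eta$. Here the mark is treated as a one-vertex path. With probability tending to one, trajectory 1 has a positive example in each of these segments. By (P), $h_0$ then misses mass at most $2\eta$ in each part. As $\eta$ is arbitrary, again $L(h_0)\to0$ in probability.

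In both cases branch 3 has vanishing probability. From now on, $\ell\to\infty$ and $\chi>0$.

*Step 7: False Positives.* With probability tending to one, $T$ is nonempty and the true world $g$ is admissible. Branch 3 then has no false positives among the points contained in $g$, or in other pieces of the domain.

Fix any other point $z=(v,g\zeta_0\Gamma_v)$, so that $\zeta_0\notin\Gamma_v$. Let $\zeta,\zeta'\in\zeta_0\Gamma_v$ have supports $S,S'$. Applying $\operatorname{pr}_S$ to $\zeta^{-1}\zeta'\in\Gamma_v$ shows that $\operatorname{pr}_S(\zeta')$ lies in the same coset. Its support is contained in $S\cap S'$. Hence some element of the coset has support contained in the supports of all the others. This support is nonempty, because the coset does not contain the identity. Choose a figure $F(z)$ in it.

If an admissible world contains $z$, then (2) gives $T\subset F(z)$. The figure $F(z)$ does not depend on the sample, and its complement has $\nu$-mass at least $\chi_n$. By Lemma 2(i), this event has probability at most $r(n)/\chi_n$. Integrating over $z$, the mass of false positives tends to zero in probability.

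*Step 8: Empirical Mass of Paths.* Fix $\eta>0$. Call a vertex *heavy* if its ball of radius $\ell$ has $\nu$-mass at least $\eta$. We claim that the following hold with probability tending to one.

(A) If $\pi$ is a single vertex or a path containing a heavy vertex, then $|\nu_i(\pi)-\nu(\pi)|\le\eta$ for all $i$.

(B) If $\pi$ is a path with no heavy vertex, then $\nu_i(\pi)\nu_j(\pi)\le2\eta$ for all $i\ne j$.

For (B), consider the pairs $(u,v)$ at distance at most $\ell$ with $u$ not heavy. This fixed set has $\nu\otimes\nu$-mass at most $\eta$, and it contains $\pi\times\pi$. Apply Lemma 2(iv) to two trajectories.

For (A), take a maximal set of heavy vertices at mutual distance greater than $2\ell$. It has at most $1/\eta$ elements. Every path containing a heavy vertex lies in the ball of radius $3\ell$ around one of them, and these balls are trees.

Map a rooted tree into the plane by the preorder and postorder numbers of its vertices. Every descending path is then the trace of an axis-parallel rectangle, and every path is a disjoint union of at most two descending paths. Single vertices of $V$ are traces of rectangles under any injection of $V$ into the plane.

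It therefore suffices to control rectangles. For any measure of mass at most one and any $\eta'>0$, cut each axis into $O(1/\eta')$ pieces, each a point or an interval of marginal mass at most $\eta'/4$. Every rectangle lies between two grid rectangles, the inner one possibly empty, whose masses differ by at most $\eta'$. Their number depends only on $\eta'$, so Lemma 2(iii) proves (A).

Since (A) and (B) hold for every fixed $\eta$, they also hold with probability tending to one along some sequence $\eta=\eta_n\to0$. We work on this event. By Lemma 2(i), we may also assume that, for all $i$ and $c\in\mathbb Z_{q_0}$, the $\nu_i$-mass of the positive vertices with $c_g(v)\equiv c\pmod{q_0}$ is $M(c)+o(1)$, where $M(c)$ is their $\nu$-mass. In particular, $\nu_i(V)=p+o(1)$.

*Step 9: False Negatives.* Suppose that branch 3 labels a positive point $z_g(x)$ negatively. Since $g$ is admissible, some admissible world $g\zeta$ contains this point and labels it $-1$. Then $x\notin T$. By (2), every figure in $\operatorname{supp}\zeta$ contains $T\cup\{x\}$. At least one has mark $x$, since only $\iota_0$ changes signs. The $s$ paths of that figure cover $T$.

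These paths have total $\nu$-mass at most $p-\chi_n$, but total $\nu_i$-mass $p+o(1)$. By (A), for large $n$ each trajectory gives mass at least $\chi/(2s)$ to one of these paths that has no heavy vertex. By (B), that path receives mass $o(1)$ from every other trajectory. So the $s$ trajectories are matched bijectively with the $s$ paths.

Let $T_i$ be the part of $T$ on the path matched with trajectory $i$. Then

$$\nu_i(T\setminus T_i)=o(1).\tag{4}$$

Each $T_i$ has at least two vertices, since by (A) a vertex that is not heavy has empirical mass at most $2\eta$.

The sets $T_1,\ldots,T_s,\{x\}$ have diameter at most $\ell$ and mutual distance greater than $\ell$. Consequently, *every* figure in $\operatorname{supp}\zeta$ has $T_1,\ldots,T_s$ on its $s$ paths, in some order, and has $x$ as its mark.

Write $\zeta$ as a product of generators from its support. No inverses are needed, as $\Gamma$ is finite. The sign at $x$ changes, so the number of factors is odd and $c_g(x)\in U_\ell$. Each factor acts on the positive states over $T_i$ by a reflection, and its $s$ reflection constants sum to $1$. Hence $\zeta$ acts over $T_i$ by $c\mapsto e_i-c$, where

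$$e_1+\cdots+e_s=1-1+\cdots+1=1\quad\text{in }\mathbb Z_q.\tag{5}$$

By (4), the fraction of trajectory $i$ that is positive with residue $c$ in the world $g\zeta$ is $M(e_i-c)+o(1)$. Admissibility therefore implies that $M$ changes by at most $\delta+o(1)$ under translation by any $e_i-e_1$.

These differences generate $\mathbb Z_{q_0}$. Otherwise some prime factor of $s$ would divide all of them, and (5) would give $1\equiv se_1\equiv0$ modulo that prime. Any two values of $M$ thus differ by at most $q_0\delta+o(1)$, and

$$M(c)\le p/q_0+q_0\delta+o(1)\quad\text{for all }c.$$

We have shown that every false negative has its state in $U_\ell$, and that this bound on $M$ holds as soon as one false negative exists. Since $U_\ell$ reduces into $U_k$, the total mass of false negatives is at most

$$\sum_{c\in U_k}M(c)\le p\Big(\rho+\frac1{q_0}\Big)+q_0^2\delta+o(1)\le(1-\theta)\rho+2\varepsilon+o(1).$$

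The right side equals $\theta+2\varepsilon+o(1)$. Together with Step 7, this proves (a).

Finally, if $a_t\ge\kappa^t$, then (a) and (b) give $R_s=\theta$. Theorem 1 gives $R_{s+1}=0$. It also gives $R_{s-1}=1/2$, since otherwise $R_s$ would vanish. ∎

### E. Proof of Theorem 3

*Step 1: Small Sets Cover Few Tuples.* Let $\mathcal E$ be a countable family of sets of $P$-measure at most $\delta\le1/(4s)$, with at most $Aj^w$ traces on any $j$ points. Put $G=\bigcup_{E\in\mathcal E}E^s$. We show that

$$P^s(G)\le K\delta^{s-w},\tag{6}$$

where $K$ depends only on $A,w,s$.

Let $k=\lfloor1/(2s\delta)\rfloor$, and draw an $s\times k$ array of independent points from $P$. Choose one position in each row. With probability $P^s(G)$, some member of $\mathcal E$ contains the chosen points. The first such member is independent of the remaining points, so it avoids all of them with conditional probability at least $1-sk\delta\ge1/2$. Different successful choices yield different traces on the array. Hence $k^sP^s(G)/2\le A(sk)^w$, which gives (6).

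*Step 2: General Rates.* Let $B_h=\{(x,y):h(x)\ne y\}$. These sets have VC dimension at most some $d=d(A,w)$. By [21], they have a $\delta$-net in $L^1(P)$ of size $N\le e(d+1)(2e/\delta)^d$.

For a net element $B$, apply Step 1 to the sets $B_h\triangle B$ of measure at most $\delta$, and call the resulting set $G_B$. If $E=B_h\triangle B$ is one of them, then

$$\min_i|L_i(h)-L(h)|\le\delta+\max_i|\mu_i(B)-P(B)|+\min_i\mu_i(E).\tag{7}$$

Moreover, $(\min_i\mu_i(E))^s\le\mu_1\otimes\cdots\otimes\mu_s(G_B)$. Lemma 2 and Jensen's inequality yield

$$\Delta_n\le\delta+sNr(n)+\big(K\delta^{s-w}+sNr(n)\big)^{1/s}.$$

Let $n\to\infty$ and then $\delta\to0$.

*Step 3: Geometric Rates.* Choose $\delta\le1/n$, polynomially small in $n$, so that $P^s(G_B)<n^{-s}$ for all $B$. Then $N$ is polynomial in $n$.

Fix $B$. Call a prefix $(z_1,\ldots,z_i)$ *thin* if the corresponding section of $G_B$ has $P^{s-i}$-measure less than $n^{-(s-i)}$. The empty prefix is thin, and a full thin tuple lies outside $G_B$. For a thin prefix of length $i-1$, Markov's inequality shows that the points $z_i$ that destroy thinness form a set of measure less than $1/n$.

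Let $u$ be the largest $\mu_i$-mass of such a set, over all $B$, all $i$, and all thin prefixes whose $j$th entry comes from trajectory $j$. For each $i$ there are at most $Nn^s$ such sets, and they are independent of trajectory $i$. Thus

$$\mathbb Eu\le1/n+sD(n,Nn^s)=O(n^{-1/2}\log n).$$

If $\mu_i(E)>u$ for all $i$, we could choose $z_i\in E$ from the trajectories successively while keeping every prefix thin. The resulting tuple would lie in $E^s\subset G_B$, a contradiction. So $\min_i\mu_i(E)\le u$. Now (7) and Lemma 2(iii) give the stated rate.

*Step 4: The Learning Rule.* Let $Z=\sup_h\min_i|L_i(h)-L(h)|$. For every $h\in\mathcal H$,

$$L(\hat h)\le\max_iL_i(\hat h)+Z\le\max_iL_i(h)+Z.$$

Take expectations and apply Lemma 2(i). ∎
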